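\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ph}{\hat{\mathcal{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{Zero-Leakage Coding Without Access to the Private Data:
Optimal Hardness of Approximating Utility and Key Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of one-shot private coding. A randomized encoder sees useful data $Y$, but not the correlated private data $X$, and its output must be exactly independent of $X$. The finite joint distribution is given as a table. For every fixed $\epsilon\in(0,1)$ we prove that it is NP-hard to distinguish two cases: 1. At least $(1-\epsilon)\log|\cY|$ bits about $Y$ can be disclosed, and a key of $\epsilon\log|\cY|$ bits suffices for lossless coding; 2. At most $\epsilon$ bits can be disclosed, and a key of $(1-\epsilon)\log|\cY|$ bits does not suffice. Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time design can always save a fixed fraction of the one-time pad, even on sources where almost all of it can be saved. We also characterize the sources for which access to $X$ does not increase utility. Within this class, it is NP-hard to tell whether the least entropy of an optimal mechanism is at most $3$ bits or at least $\log|\cY|-O(1)$. As a by-product, the sparsest nonnegative solution of a linear system in $m$ unknowns is NP-hard to approximate within $m^{1-\epsilon}$.
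\end{abstract}

\section{Introduction}
Let the random variable (RV) $Y$ be data that an encoder has to deliver over a public channel, and let $X$ be a correlated attribute that must remain perfectly hidden. The encoder observes only $Y$ and shares a key with the decoder. A one-time pad of size $|\cY|$ always works \cite{shannon}, but it hides all of $Y$. One would like to send in the clear the part of $Y$ that is independent of $X$, and to spend key only on the rest. We ask whether this part can be found efficiently.

The largest amount of information about $Y$ that can be disclosed with zero leakage is denoted by $g_0$ and is studied in \cite{asoodeh}. In \cite{calmon}, it is shown that $g_0>0$ exactly when the columns of $P_{X|Y}$ are linearly dependent. In \cite{borz}, $g_0$ is expressed as a linear program with one variable for each vertex of a polytope, so its size can be exponential. Explicit schemes and bounds appear in \cite{borz2,access}, and a rate-constrained version is treated in \cite{zhong}. In \cite{shkel}, lossless compression with zero leakage is related to the analogous quantity $h_0$, in which the mechanism also observes $X$.

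Our starting point is \cite{source}. There, codes are designed for the class $\Ph$ of sources with $g_0=h_0$, and their length is controlled by the least entropy $\cK$ of an optimal mechanism. A sufficient condition for membership in $\Ph$ is given. To avoid the large program of \cite{borz}, the quantity $\cK$ is bounded through a small linear program. This leaves open which sources lie in $\Ph$ and how good any low-complexity method can be.

When $X$ is a function of $Y$, computing $\cK$ is the minimum-entropy coupling problem. It is NP-hard \cite{kovacevic}, but a greedy algorithm comes within about $1.22$ bits \cite{compton}. The key size is related to sparse solutions of linear systems. For these, the classical results \cite{abss,amaldi} exclude factors up to $2^{\log^{1-\epsilon}m}$, assuming that NP is not contained in quasi-polynomial time. Polynomial factors with a small exponent were announced in \cite{openai} for the nearest codeword and closest vector problems, by a reduction that ties all clauses to a common fingerprint of the assignment.\footnote{Reference \cite{openai} is described from memory. No result of it is used.}

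In this work we characterize $\Ph$ (Theorem~\ref{thm:class}). We then show that, in the worst case, none of the design quantities can be efficiently approximated better than by the trivial bounds, unless $\mathrm{P}=\mathrm{NP}$. The quantities $\cK$, $g_0$ and the minimum key length all lie in $[0,\log|\cY|]$. For each of them, it is NP-hard to tell the bottom of this interval from the top (Theorems~\ref{thm:K} and~\ref{thm:main}). Theorem~\ref{thm:main}, on $g_0$ and the key, is the main result. It concerns one use of the source and alphabets that grow with the input.

The proof rests on the observation that a lossless condenser acts as a binding commitment against locally consistent distributions with few atoms. Several ingredients are borrowed. Opening a hash tree at the queries of a probabilistically checkable proof is due to Kilian \cite{kilian}. Soundness against locally consistent strategies is studied in \cite{krr}. Hiding a coloring by permuting the colors comes from \cite{gmw}, and extractors are used to obtain optimal gaps in \cite{zuckerman}. The description of marginal constraints by fractional covers is familiar from contextuality \cite{afls}.

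\section{System Model and Problem Formulation}
The alphabets $\cX$ and $\cY$ are finite, and $P_X$ and $P_Y$ have full support. Logarithms are to base $2$, and $h_{\rm b}$ is the binary entropy function. In complexity statements, $P_{XY}$ is a table of rational numbers.

A discrete RV $U$ is \emph{feasible} if $X-Y-U$ is a Markov chain and $I(X;U)=0$. Let
\begin{align}
g_0(P_{XY})=\max_{U\text{ feasible}}I(Y;U),\qquad
h_0(P_{XY})=\max_{P_{U|XY}:\,I(X;U)=0}I(Y;U),
\end{align}
and let $\Ph=\{P_{XY}:g_0=h_0\}$. We always have $g_0\le h_0\le H(Y|X)$. Together with \cite[Lemma~2]{source}, this shows that $P_{XY}\in\Ph$ if and only if some feasible $U$ satisfies $H(Y|X,U)=0$. These $U$ are then exactly the optimizers, and $\cK(P_{XY})$ denotes their least entropy.

The key $W$ is uniform on $\{1,\dots,M\}$ and independent of $(X,Y)$. The encoder maps $(Y,W)$ to a prefix-free codeword $\mathcal C$. It may use local randomness, as the schemes of \cite{source} do, but it has no access to $X$. The decoder outputs $\mathcal D(\mathcal C,W)$. The code is \emph{perfectly private} if $I(\mathcal C;X)=0$, and \emph{lossless} if $\mathcal D(\mathcal C,W)=Y$ almost surely. Let $M^*(P_{XY})$ be the least $M$ for which a lossless perfectly private code exists. For $M<M^*$, the optimal length $\mathbb L(P_{XY},M)$ of \cite{source} is infinite. The one-time pad and \cite[Lemma~4]{source} give
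\begin{align}\label{trivial}
g_0,\ \log M^*,\ \cK\ \in\ [0,\log|\cY|].
\end{align}

\section{Main Results}
We first describe $\Ph$ and treat $\cK$. We then build the reduction for $g_0$ and $M^*$.

Consider channels of the form
\begin{align}\label{form}
P_{Y|X}(y|x)=w(y)\,\mathbf 1\{y\in\cY_x\},\qquad w>0,\quad \cY_x\subseteq\cY .
\end{align}
Write $z(S)=\sum_{y\in S}z(y)$. A \emph{cover} is a vector $z\ge0$ with $z(\cY_x)=1$ for every $x$. It is \emph{exact} if all its entries are $0$ or $1$.

\begin{lemma}\label{lem:dict}
Under \eqref{form}, feasible RVs $U$ correspond to convex decompositions $w=\sum_uP_U(u)z_u$ into covers, through $P_{U|Y}(u|y)=P_U(u)z_u(y)/w(y)$. Given $X=x$ and $U=u$, the law of $Y$ is the restriction of $z_u$ to $\cY_x$. Moreover,
\begin{align}\label{key}
I(Y;U)=H(Y|X)-H(Y|X,U).
\end{align}
\end{lemma}
\begin{proof}
The Markov chain gives $P(y,u|x)=P_U(u)z_u(y)\mathbf 1\{y\in\cY_x\}$. Summing over $y$ shows that $U$ is independent of $X$ exactly when each $z_u$ is a cover. The condition $\sum_uP(u|y)=1$ is the decomposition of $w$. Finally, $I(Y;U)=I(X,Y;U)=I(Y;U|X)$.
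\end{proof}

\begin{theorem}\label{thm:class}
$P_{XY}\in\Ph$ if and only if $P_{Y|X}$ has the form \eqref{form} and $w$ is a convex combination of exact covers. In that case the optimizers correspond to the decompositions of $w$ into exact covers.
\end{theorem}
\begin{proof}
Let $U$ be feasible with $H(Y|X,U)=0$. Fix $y$ and choose $u$ with $P(u|y)>0$. Every $x$ with $P(y|x)>0$ satisfies
\[
1=P(y|x,u)=P(y|x)P(u|y)/P_U(u).
\]
Hence $P(y|x)$ is the same for all such $x$, which is \eqref{form}. Under \eqref{form}, Lemma~\ref{lem:dict} shows that $H(Y|X,U)=0$ exactly when all $z_u$ are exact.
\end{proof}

Our sources come from the following objects. A \emph{system} is a finite indexed family of \emph{contexts}. Each context $Q$ is a set of variables together with a finite set $\cA_Q$ of allowed assignments to them. A \emph{solution} assigns values to all variables and is allowed in every context. A family $z=(z_Q)$ of distributions on the sets $\cA_Q$ is \emph{consistent} if any two of them have the same marginal on their common variables. A consistent family need not come from a joint distribution. However, any set of variables that lies inside one context has a well-defined law.

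\begin{lemma}\label{lem:system}
Given a system and a strictly positive rational consistent family $w$, one can construct in polynomial time a channel \eqref{form} with $\cY=\{(Q,\alpha):\alpha\in\cA_Q\}$ whose covers are the consistent families. Its exact covers are the solutions. Each context $Q$ is a letter of $\cX$, with $\cY_Q=\{Q\}\times\cA_Q$.
\end{lemma}
\begin{proof}
Besides the letters $Q$, take a letter $x=(Q,Q',\alpha_0)$ for each ordered pair $Q\ne Q'$ and each restriction $\alpha_0$ of a member of $\cA_Q$ to $Q\cap Q'$. Let
\[
\cY_x=\{(Q,\alpha):\alpha|_{Q\cap Q'}=\alpha_0\}\cup\{(Q',\alpha):\alpha|_{Q\cap Q'}\ne\alpha_0\}.
\]
Given $z(\cY_{Q'})=1$, the equation $z(\cY_x)=1$ says that $z_Q$ and $z_{Q'}$ give $\alpha_0$ the same probability. In particular $w$ is a cover, so \eqref{form} is a channel. Consistent point masses are the same as solutions.
\end{proof}

We use the standard reduction to $3$-coloring \cite{gjs} in the following form.

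\begin{fact}\label{fact:color}
A Boolean circuit with fan-in two, some of whose wires are required to equal $1$, can be converted in polynomial time into a simple graph $G$ of linear size. The graph has a vertex $\top$ and a vertex for each wire. A coloring \emph{reads} a wire as $1$ if its vertex has the color of $\top$, and as $0$ otherwise. Each gate or requirement has a \emph{gadget}: a set of $O(1)$ vertices, containing $\top$ and its wires, whose proper $3$-colorings all obey it. Every accepted input is read from some proper $3$-coloring of $G$.
\end{fact}

\begin{theorem}\label{thm:K}
There is an absolute constant $c$ and a polynomial-time map from $3$-CNF formulas $\varphi$ to sources $P_{XY}\in\Ph$ such that, for every $r\ge1$,
\begin{align*}
\varphi\text{ satisfiable}&\ \Longrightarrow\ \cK(P_{XY}^{\otimes r})\le 3r,\\
\varphi\text{ unsatisfiable}&\ \Longrightarrow\ \cK(P_{XY}^{\otimes r})\ge r(\log|\cY|-c).
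\end{align*}
\end{theorem}
\begin{proof}
Let $\varphi$ have size $n\ge20$. Add $n$ new inputs, called switches. Let $G$ be the graph of a linear-size circuit that accepts when $\varphi$ is satisfied or some switch is on. The variables of the system are the colors of the vertices.

Each edge is a context, with weight $1/6$ on each pair of different colors. Each pair consisting of $\top$ and a switch is a context, with weight $1/(3n)$ on each pair of equal colors and $(1-1/n)/6$ on each other pair. Let $\cY_*$ be the set of the $3n$ letters that say that a switch is on. Then $w(\cY_*)=1$ and $|\cY|=O(n)$.

Take any random accepted input in which each switch is on with probability $1/n$. Fix a proper coloring for each input, and permute the colors at random. The resulting marginals are $w$. Turning on one uniformly chosen switch shows that $w$ is always a mixture of solutions. Lemma~\ref{lem:system}, with uniform $P_X$, therefore gives a source in $\Ph$. Its powers are in $\Ph$ as well.

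Suppose that $\varphi$ is satisfiable. Use a satisfying assignment, with all switches on with probability $1/n$ and all off otherwise. The entropy is at most $\log6+h_{\rm b}(1/n)<3$. Independent copies give the bound for every $r$.

Suppose that $\varphi$ is unsatisfiable. Then every exact cover $\zeta$ has $\zeta(\cY_*)\ge1$. Let $U$ be an optimizer for $P_{XY}^{\otimes r}$. We claim that
\[
z_u(\cY_{x_1}\times\dots\times\cY_{x_r})=1\qquad\text{for all }u\text{ and all }x_1,\dots,x_r\in\cX\cup\{*\}.
\]
We use induction on the number of stars. The case of no star holds because $z_u$ is a cover. Let $x_i=*$, and sum $z_u$ over $\cY_{x_j}$ in every coordinate $j\ne i$. This gives a nonnegative integer vector on $\cY$, which is an exact cover by the induction hypothesis. So the left side is at least $1$ for every $u$. Its mean over $u$ is $\prod_jw(\cY_{x_j})=1$, which proves the claim.

Thus every $u$ has $z_u(y^r)=1$ for some $y^r\in\cY_*^r$. Hence $P_U(u)\le w^{\otimes r}(y^r)=(3n)^{-r}$, and $H(U)\ge r\log(3n)$.
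\end{proof}

For $g_0$ and $M^*$ we must control \emph{all} covers, and not only the exact ones. We will build a system in which, for unsatisfiable $\varphi$, every consistent family is nearly uniform on most of certain large contexts. We need three published results.

\begin{fact}[PCP theorem and expander walks \cite{almss,afwz}]\label{fact:pcp}
There is a constant $c_0$ and a polynomial-time map from a formula $\varphi$ to at most $n^{c_0}$ \emph{checks} on $n$ Boolean variables, where $n$ is at least the size of $\varphi$. Each check is a conjunction of at most $c_0\log n$ clauses of size three. If $\varphi$ is satisfiable, some assignment passes all checks. Otherwise every assignment passes at most a fraction $1/n$ of them.
\end{fact}

\begin{fact}[{\cite[Theorem~3.3]{guv}}]\label{fact:guv}
Let $E\in\F_q[\xi]$ be irreducible of degree $d$, and let $\beta,m$ be positive integers. For $s\in\F_q$ and a polynomial $f$ of degree less than $d$, put $\Phi_s(f)=\big((f^{\beta^i}\bmod E)(s)\big)_{0\le i<m}$. Every set $S$ of at most $\beta^m$ such polynomials satisfies
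$\sum_s|\Phi_s(S)|\ge\big(q-(d-1)(\beta-1)m\big)|S|$.
\end{fact}

\begin{fact}[Strong extractors \cite{guv,rsw}]\label{fact:ext}
Let $t\ge2b$ and $\log(t/\gamma)=o(b)$. There is a polynomial-time map $\mathrm{Ext}(\cdot,e):\F_2^t\to\F_2^b$, with a seed $e$ of $O(\log(t/\gamma))$ bits, with the following property. If every value of $Z$ has probability at most $2^{-2b}$, then the total variation distance of $\mathrm{Ext}(Z,e)$ from uniform, averaged over $e$, is at most $\gamma$.
\end{fact}

From now on $n$ is as in Fact~\ref{fact:pcp}. Let $\Gamma\ge1$ be a constant, to be fixed later. By padding $\varphi$, we may assume that $n$ is large in terms of all constants. Let $\Lambda$ be the least power of two with $\Lambda\ge\log n$. Let $b$ be the least multiple of $35\log\Lambda$ with $b\ge\Gamma\log n$. Put
\begin{align}\label{params}
k=8b,\qquad t=2k,\qquad N=\Lambda^9,\qquad \gamma=\Lambda^{-30},\qquad q=\Lambda^{70}.
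\end{align}
Thus $2^t$ is polynomial in $n$. All averages over seeds and indices are uniform.

\begin{lemma}\label{lem:hash}
For $A\in\{4,\Lambda\}$ one can compute surjective linear maps $\Phi_s:\F_2^{At}\to\F_2^t$, $s\in\F_q$, in time polynomial in $n$, with the following properties. Let $\mu$ be a measure on $\F_2^{At}$ of mass at most $1$.
\begin{enumerate}
\item[(a)] If $\mu$ has at most $2^k$ atoms, there are decoders $\psi_s:\F_2^t\to\operatorname{supp}\mu\cup\{\bot\}$ with $\E_s\,\mu\{f:\psi_s(\Phi_sf)\ne f\}\le\gamma$.
\item[(b)] Let $K\le2^k$ be a positive integer. If all atoms of $\mu$ are at most $1/K$ and $|Z_s|\le\gamma K$ for every $s$, then $\E_s\,\mu\{f:\Phi_sf\in Z_s\}\le2\gamma$.
\item[(c)] For $A=4$ one can also compute a linear map $\Pi:\F_2^{4t}\to\F_2^{2t}$ such that $f\mapsto(\Pi f,\Phi_sf)$ is surjective for every $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use Fact~\ref{fact:guv} with $\beta=\Lambda^{35}$, $m=k/\log\beta$ and $d=Am$. The polynomial $E$ can be found deterministically \cite{shoup}. The maps are $\F_2$-linear because $q$ and $\beta$ are powers of two. We have $q^m=2^t$ and $d\beta m/q=Am^2/\beta\le\gamma$, since $m\le\Lambda^2$. Therefore
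\begin{align}\label{expand}
\E_s\big[\,|S|-|\Phi_s(S)|\,\big]\le\gamma|S|\qquad\text{whenever }|S|\le2^k .
\end{align}
Replacing dependent rows by independent ones makes $\Phi_s$ surjective. This only shrinks its kernel, so \eqref{expand} is preserved.

(a) Order the atoms by decreasing mass, and let $S_i$ consist of the first $i$. Let $\psi_s$ return the first atom in the given fiber, or $\bot$ if there is none. It errs on exactly $i-|\Phi_s(S_i)|$ members of $S_i$. Since $\mu$ is a nonnegative combination of the indicators of the $S_i$, \eqref{expand} gives the claim.

(b) The vector $K\mu$ has entries in $[0,1]$ and sum at most $K$. So it is a convex combination of indicators of sets $S$ with $|S|\le K$. For such a set,
$|S\cap\Phi_s^{-1}(Z_s)|\le|S|-|\Phi_s(S)|+|Z_s|$, which has mean at most $2\gamma K$.

(c) Choose the rows of $\Pi$ one at a time. Each must avoid $q$ subspaces of dimension less than $3t$. As $q2^{3t}<2^{4t}$, exhaustive search finds such a row.
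\end{proof}

The first step produces local tests of polylogarithmic size that cannot be passed by distributions with at most $2^k$ atoms. It is essential that the number of tests does not grow with $\Gamma$.

\begin{lemma}\label{lem:outer}
From $\varphi$ one can compute in polynomial time a graph $G$, a family of \emph{blocks}, and at most $n^{c_0+71}$ \emph{tests}. A block is a named list of $\Lambda^6$ vertices, with repetitions allowed. A test $T$ is a list of $\Lambda^3$ blocks with different names, and $G_T$ is the subgraph induced by their vertices. If $\varphi$ is satisfiable, then $G$ is $3$-colorable.

If $\varphi$ is unsatisfiable, the following holds. For each block $B$, let $\mu_B$ be a measure on colorings of $B$ with mass at most $1$ and at most $2^k$ atoms. For each test $T$, let $\nu_T$ be a measure on proper colorings of $G_T$ such that
\begin{align}\label{dom}
\nu_T\{\chi:\chi|_B\in\mathcal E\}\le\mu_B(\mathcal E)+\Delta_T
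\qquad\text{for all }B\in T\text{ and all sets }\mathcal E .
\end{align}
Then the total masses satisfy $\E_T\|\nu_T\|\le1/n+N\gamma+N\,\E_T\Delta_T$.
\end{lemma}
\begin{proof}
Let $D$ be least with $\Lambda^D\ge n$. Put the variables of Fact~\ref{fact:pcp}, padded with dummy variables, at the leaves of a complete $\Lambda$-ary tree of depth $D$. The \emph{word} of a leaf is its variable repeated $t$ times. Given $s\in\F_q^D$, the word of a node of height $j$ is obtained by applying $\Phi_{s_j}$, with $A=\Lambda$, to the concatenated words of its children. It depends on $s$ only through $s_1,\dots,s_j$.

Build one circuit that computes the word of every node for every such prefix, using $O(\Lambda t^2)$ gates for each, and that requires all checks to pass. Let $G$ be its graph from Fact~\ref{fact:color}. It is $3$-colorable if $\varphi$ is satisfiable.

There is one test for each pair $(s,r)$, where $r$ is a check. Their number is at most $(n\Lambda)^{70}n^{c_0}$. Let $V_r$ be the set of proper ancestors of the variables in $r$, so that $|V_r|=O(\Lambda^2)$. The test contains:
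\begin{itemize}
\item a block named $B(s)$, with $\top$ and the wires of the root word;
\item for each $v\in V_r$, of height $j$, a block named $B(v,s_1,\dots,s_{j-1})$, with $\top$ and the wires of the words of the children of $v$;
\item a block of its own, with the gadgets that enforce $r$ and those that compute the word of each $v\in V_r$ from the words of its children.
\end{itemize}
Each block has $O(\Lambda^5)$ vertices. Pad it by repeating $\top$, and pad the test with new blocks that contain only $\top$.

Now let $\varphi$ be unsatisfiable. Reading the wires turns the measure of $B(v,s_1,\dots,s_{j-1})$ into a measure on $\F_2^{\Lambda t}$ that does not depend on $s_j$ or $r$. Lemma~\ref{lem:hash}(a) gives a decoder for each $s_j$. Let $\mathcal E_v$ be the set of colorings of this block on which the decoder errs. For fixed $v$, its measure is at most $\gamma$ on average over $s$.

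Fix $s$. Applying these decoders from the root downwards turns each root word into an assignment: we take the first bit at each leaf, and $0$ below any $\bot$. This assignment does not depend on $r$. Let $\mathcal E_0$ be the set of colorings of $B(s)$ whose assignment passes $r$. By Fact~\ref{fact:pcp}, its measure is at most $1/n$ on average over $r$.

Consider a proper coloring of $G_T$ that avoids $\mathcal E_v$ for all $v\in V_r$. The gadgets force the word of each such $v$ to be the hash of the words of its children. By downward induction, decoding recovers the words of all these children, and hence the variables of $r$. They pass $r$, so the coloring lies in $\mathcal E_0$. The sets $\mathcal E_0$ and $\mathcal E_v$ therefore account for all proper colorings. There are at most $N$ of them. Apply \eqref{dom} to each, add, and average.
\end{proof}

A test has too many colorings to be a context. The second step replaces it by a short masked hash. The masks ensure that $w$ can be written down without knowing a satisfying assignment.

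\emph{The system $\cS$.} Give each block a complete binary tree with one leaf per position. Write $a(v)$ for the vertex at leaf $v$. For each test $T$, join the roots of its blocks by a new complete binary tree. The resulting tree of $T$ has $N$ leaves and height $L=\log N$. Tests that share a block share its nodes.

Use Lemma~\ref{lem:hash} with $A=4$, and identify the colors with three vectors of $\F_2^{2t}$. A \emph{challenge} is a triple $\theta=(T,\sigma,e)$, where $\sigma=(\sigma_0,\dots,\sigma_L)\in\F_q^{L+1}$ and $e$ is an extractor seed. Since $(\sigma,e)$ has $O((\log\log n)^2)$ bits, there are at most $n^{c_0+72}$ challenges. The variables are:
\begin{itemize}
\item a color $\chi_a$ for each vertex $a$ that occurs in a test;
\item a \emph{state} $f_v\in\F_2^{4t}$ for each node $v$ of height $j$ and each prefix $(\sigma_0,\dots,\sigma_{j-1})$;
\item a \emph{label} $\lambda_v\in\F_2^t$ for each such node and each prefix $(\sigma_0,\dots,\sigma_j)$;
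\item one mask $\kappa\in\F_2^b$, and an \emph{output} $o_\theta\in\F_2^b$ for each challenge.
\end{itemize}
We suppress the prefixes. Note that the variable $f_v$ does not depend on $\sigma_j$. Put $\iota_v=\chi_{a(v)}$ if $v$ is a leaf, and $\iota_v=(\lambda_{v'},\lambda_{v''})$ if $v$ has children $v',v''$. For a challenge $\theta$, let $\rho$ be the label of the root of $T$. The challenge contributes the following contexts and constraints:
\begin{align}
&\{\rho,f_v,\lambda_v,\iota_v\}:&&\Pi f_v=\iota_v,\quad\Phi_{\sigma_j}f_v=\lambda_v,&&\text{for each node $v$ of its tree, of height $j$};\label{cnode}\\
&\{\rho,\chi_a,\chi_{a'}\}:&&\chi_a\ne\chi_{a'},&&\text{for each edge $aa'$ of $G_T$};\label{cedge}\\
&\{\rho,\kappa,o_\theta\}:&&o_\theta=\mathrm{Ext}(\rho,e)+\kappa.\label{cout}
\end{align}
Every context has at most $2^{5t}$ allowed assignments.

\begin{lemma}\label{lem:honest}
For every coloring $\chi$ of $G$, proper or not, there is a joint distribution of all variables of $\cS$ that is uniform on $\cA_Q$ for every context $Q$, except for the contexts of edges that are monochromatic under $\chi$. Each output is uniform under it.
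\end{lemma}
\begin{proof}
Permute the colors of $\chi$ at random. In order of height, draw each state independently and uniformly from the solutions of $\Pi f_v=\iota_v$, and compute its labels. Draw $\kappa$ uniformly and compute the outputs.

Fix a challenge. By Lemma~\ref{lem:hash}(c), $\lambda_v$ is uniform given everything drawn before $f_v$. Given also $\lambda_v$, the state $f_v$ is uniform on the $2^t$ solutions of \eqref{cnode}. Hence the labels in the tree are independent and uniform, and independent of the colors. Given labels and colors, the states are independent and uniform on their solution sets. A single color is uniform, and so is the pair of different colors on a properly colored edge. This gives uniformity in all three kinds of context. The outputs are uniform because of $\kappa$.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $\varphi$ be unsatisfiable. For every consistent family on $\cS$, the total variation distance of $o_\theta$ from uniform, averaged over $\theta$, is at most $\eta=14\Lambda^{-3}$.
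\end{lemma}
\begin{proof}
Every probability below involves variables that lie in a common context.

\emph{Decoding one node.} Put $K_j=2^k\gamma^j$. For $j\le L+1$ these are integers and at least $2^{4b}$. At a node $v$ of height $j$, call a value of $f_v$ \emph{heavy} if its probability is at least $1/K_j$. Call a value of $\lambda_v$ heavy if its probability is at least $1/K_{j+1}$. The labels of the children of $v$ are functions of $f_v$, so a heavy state determines heavy child labels.

Let $\psi_v$ be the decoder of Lemma~\ref{lem:hash}(a), with seed $\sigma_j$, for the law of $f_v$ restricted to heavy values. Put
\[
\varepsilon_v=\PP[\lambda_v\text{ is heavy},\ \psi_v(\lambda_v)\ne f_v].
\]
On average over $\sigma_j$, heavy states contribute at most $\gamma$. The other states contribute at most $2\gamma$ by Lemma~\ref{lem:hash}(b), since there are at most $\gamma K_j$ heavy labels. Let $\Delta_T$ be the sum of $\varepsilon_v$ over the tree of $T$. The tree has fewer than $2N$ nodes, so
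\begin{align}\label{delta}
\E_\sigma\Delta_T\le6N\gamma .
\end{align}

\emph{Decoding a tree.} Fix $T$ and $\sigma$. Given a heavy value of $\rho$, take it as the decoded label of the root. Going downwards, put $\hat\iota_v=\Pi\psi_v(\hat\lambda_v)$. This defines the decoded labels of the children of $v$, or a decoded color $\hat\chi_v$ if $v$ is a leaf. The symbol $\bot$ is passed downwards. Every decoded label other than $\bot$ is heavy. In the context \eqref{cnode} we therefore have
\[
\PP[\rho\text{ heavy},\ \iota_v\ne\hat\iota_v(\rho)]\le\PP[\rho\text{ heavy},\ \lambda_v\ne\hat\lambda_v(\rho)]+\varepsilon_v .
\]
The pair consisting of $\rho$ and a child label has the same law in the context of $v$ as in the context of that child. Induction along a path gives, for nodes and for leaves respectively,
\begin{align}\label{path}
\PP[\rho\text{ heavy},\ \lambda_v\ne\hat\lambda_v(\rho)]\le\Delta_T,\qquad
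\PP[\rho\text{ heavy},\ \chi_{a(v)}\ne\hat\chi_v(\rho)]\le\Delta_T .
\end{align}

Call a heavy value of $\rho$ \emph{good} if its decoded leaves form a well-defined proper coloring of $G_T$. There are three ways for this to fail. A given leaf decodes to $\bot$ with probability at most $\Delta_T$, by \eqref{path}. Two given leaves with the same vertex get different colors with probability at most $2\Delta_T$, since one of them then differs from the color variable. Two given leaves with adjacent vertices get the same color with probability at most $2\Delta_T$, by \eqref{cedge} and \eqref{path}. Summing over leaves and pairs of leaves,
\begin{align}\label{notgood}
\PP[\rho\text{ is heavy but not good}]\le N^2\Delta_T .
\end{align}

\emph{Heavy roots are rare.} Fix $\sigma$. Let $\nu_T$ be the image, under decoding, of the law of $\rho$ restricted to good values. For a block $B$, let $\lambda_B$ be the label of its root. Restrict the law of $\lambda_B$ to the heavy values that decode to a well-defined coloring of $B$, and let $\mu_B$ be its image under decoding. This measure has at most $2^k$ atoms and does not depend on $T$.

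For good $\rho$, the decoded coloring restricted to $B$ is the decoding of the heavy value $\hat\lambda_B(\rho)$. So the first inequality in \eqref{path} gives \eqref{dom}. Lemma~\ref{lem:outer}, \eqref{notgood} and \eqref{delta} now yield
\begin{align}\label{heavy}
\E_{T,\sigma}\,\PP[\rho\text{ heavy}]\le\frac1n+N\gamma+6N\gamma(N+N^2)\le\frac1n+13N^3\gamma .
\end{align}

\emph{Extraction.} The law of $(\rho,\kappa)$ does not depend on $e$. Split the event that $\rho$ is not heavy according to the value of $\kappa$. The parts of probability below $2^{-2b}$ have total probability at most $2^{-b}$. Given any other part, each value of $\rho$ has probability at most $2^{-4b}/2^{-2b}=2^{-2b}$, so Fact~\ref{fact:ext} applies. Adding the constant $\kappa$ does not change the distance from uniform. By convexity and \eqref{heavy}, the average distance is at most
$1/n+13N^3\gamma+2^{-b}+\gamma\le14\Lambda^{-3}$.
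\end{proof}

The contexts of $\cS$ are much larger than its outputs. The last step repeats $\cS$ in such a way that the outputs add up while this overhead is paid only once.

\begin{theorem}\label{thm:main}
For every fixed $\epsilon\in(0,1)$ there is a deterministic polynomial-time map from $3$-CNF formulas $\varphi$ to sources $P_{XY}$ with the following properties.
\begin{enumerate}
\item[(a)] If $\varphi$ is satisfiable, then $P_{XY}\in\Ph$,
\[
g_0=h_0=H(Y|X)\ge(1-\epsilon)\log|\cY|,\qquad M^*\le|\cY|^{\epsilon}.
\]
\item[(b)] If $\varphi$ is unsatisfiable, then
\[
g_0\le\epsilon,\qquad M^*>|\cY|^{1-\epsilon}.
\]
In fact, every perfectly private code with $M\le|\cY|^{1-\epsilon}$ decodes correctly with probability at most $\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $c_1=c_0+73$, $\Gamma=4c_1/\epsilon$, $R=\lceil320/\epsilon\rceil$ and $\ell=Rb$.

\emph{The source.} For each $i\le R$ and each sequence of challenges $(\theta_1,\dots,\theta_{i-1})$, take a new copy of $\cS$. Denote its output for the challenge $\theta_i$ by $O_i=O(\theta_1,\dots,\theta_i)$. Add the variables $O_1,\dots,O_{i-1}$, without constraints, to every context of this copy. For each $(\theta_1,\dots,\theta_R)$, add a \emph{final} context $\{O_1,\dots,O_R\}$ in which all $2^\ell$ assignments are allowed.

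Let $w_Q$ be uniform on $\cA_Q$. Given a coloring, apply Lemma~\ref{lem:honest} independently in all copies. The resulting distribution has marginal $w_Q$ on every context, other than those of monochromatic edges. Any two contexts involve at most two edges, and some coloring is proper on both. Hence $w$ is consistent, whether or not $\varphi$ is satisfiable.

Take the channel of Lemma~\ref{lem:system} and put $\xi=1/|\cY|$. With probability $1-\xi$, let $X$ be a uniform final context. Otherwise let $X$ be uniform on $\cX$.

Each challenge contributes at most $(N+1)^2$ contexts to a copy. So the number of contexts is $M_0\le n^{c_1R}\le2^{\epsilon\ell/4}$. Also $5t=80b\le\epsilon\ell/4$. Therefore
\begin{align}\label{size}
2^\ell\le|\cY|\le M_0\,2^{\ell+5t}\le2^{(1+\epsilon/2)\ell},
\qquad\text{so that}\qquad|\cY|^{1-\epsilon}\le2^{(1-\epsilon/2)\ell}.
\end{align}
Since $\ell=O(\log n)$, the construction takes polynomial time. In both cases, $H(Y|X)\ge(1-\xi)\ell\ge(1-\epsilon)\log|\cY|$.

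\emph{Proof of (a).} A proper coloring of $G$ exhibits $w$ as a mixture of solutions. By Theorem~\ref{thm:class} and \eqref{key}, $P_{XY}\in\Ph$ and $g_0=h_0=H(Y|X)$. Let $U$ be the corresponding feasible RV. A solution selects one letter in each context. So $Y$ is determined by $U$ and the index $J\in\{1,\dots,M_0\}$ of its context.

The encoder draws $U$ from $P_{U|Y}$ and sends a fixed-length description of $(U,\,J+W\bmod M_0)$. The second part is uniform and independent of $(X,Y,U)$. The code is thus lossless and perfectly private, and $M^*\le M_0\le|\cY|^\epsilon$.

\emph{Proof of (b).} Let $z$ be any cover, that is, any consistent family. Fix $\theta_1,\dots,\theta_{i-1}$. All contexts of the corresponding copy contain $O_1,\dots,O_{i-1}$. Conditioning on a value of these variables with positive probability therefore gives a consistent family on $\cS$. By Lemma~\ref{lem:sound}, the conditional law of $O_i$ is within $\eta$ of uniform, on average over $\theta_i$. Replacing $O_R,\dots,O_1$ by uniform strings one at a time, we obtain
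\begin{align}\label{uniform}
\E_{Q\text{ final}}\ d_{\rm TV}(z_Q,w_Q)\le R\eta\qquad\text{for every cover }z .
\end{align}

Let $U$ be feasible, with covers $z_u$. A distribution on $2^\ell$ points at distance $\delta$ from uniform has entropy at least $\ell-\delta\ell-h_{\rm b}(\delta)$. This follows from Fano's inequality for a maximal coupling. By Lemma~\ref{lem:dict}, \eqref{uniform} and concavity of $h_{\rm b}$,
\[
I(Y;U)=H(Y|X)-H(Y|X,U)\le\xi\log|\cY|+R\eta\ell+h_{\rm b}(R\eta).
\]
As $\eta=O(\log^{-3}n)$ and $\ell=O(\log n)$, the right side is at most $\epsilon$ for large $n$.

Finally, the codeword $\mathcal C$ of a perfectly private code is feasible. Given $\mathcal C=c$, correct decoding requires $Y$ to lie in the list $\{\mathcal D(c,1),\dots,\mathcal D(c,M)\}$. Given also that $X$ is a final context $Q$, the law of $Y$ is $(z_c)_Q$. By \eqref{uniform}, the probability of correct decoding is at most
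\[
\xi+R\eta+M2^{-\ell}.
\]
By \eqref{size}, this is at most $\epsilon$ when $M\le|\cY|^{1-\epsilon}$ and $n$ is large.
\end{proof}

\begin{corollary}\label{cor:class}
Deciding whether $P_{XY}\in\Ph$ is NP-complete.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:class} and Carath\'eodory's theorem, a list of at most $|\cY|+1$ exact covers is a certificate. It is verified by linear programming. In case (b) of Theorem~\ref{thm:main} we have $g_0<H(Y|X)$, so $P_{XY}\notin\Ph$.
\end{proof}

\begin{corollary}\label{cor:sparse}
Fix $\epsilon\in(0,1/2)$. Given a $0/1$ matrix $\mathbf A$ with $m$ columns for which $\mathbf Az=\mathbf 1$ has a nonnegative solution, it is NP-hard to distinguish between the following: some $0/1$ solution has at most $m^\epsilon$ nonzero entries; every nonnegative real solution has at least $m^{1-\epsilon}$ nonzero entries.
\end{corollary}
\begin{proof}
Use the equations $z(\cY_x)=1$ of Theorem~\ref{thm:main}. In case (a), an exact cover has $M_0$ nonzero entries. In case (b), \eqref{uniform} shows that every cover is within $1/2$ of uniform on some final context. It then has at least $2^{\ell-1}\ge|\cY|^{1-\epsilon}$ nonzero entries.
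\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also excludes efficient \emph{design}. For a rational table $P_{U|Y}$, zero leakage can be checked exactly and $I(Y;U)$ can be evaluated to any fixed accuracy. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds such a table with zero leakage and utility at least $2\epsilon$ for every source in case (a).
\end{remark}

\begin{remark}
The assumptions matter. For fixed $|\cX|$, the linear program of \cite{borz} has polynomial size. Also, our sources become easy when a little leakage is allowed. Release the $\ell$-bit assignment if $Y$ belongs to a final context, and a fresh uniform string otherwise. In both cases of Theorem~\ref{thm:main}, this has utility at least $(1-2\xi)\ell$ and leakage at most $h_{\rm b}(\xi)+\xi\ell=O(|\cY|^{-1}\log|\cY|)$.
\end{remark}

\section{Comparison}
We now relate these results to the known bounds.

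\subsection*{Case 1: $P_{XY}\in\Ph$}
In \cite{source}, membership in $\Ph$ is derived from equality of common information and mutual information. Theorem~\ref{thm:class} gives the exact condition. By Corollary~\ref{cor:class}, no efficiently checkable condition can replace it unless $\mathrm P=\mathrm{NP}$.

In \cite[Theorem~1]{source}, $\cK$ is placed between the value of a small linear program and $\log(\mathrm{null}(P_{X|Y})+1)$. Both bounds can be evaluated in polynomial time. Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:K} shows that each of them misses $\cK$ by $\log|\cY|-O(1)$ on infinitely many sources. So does every other bound computable in polynomial time, and the same holds for the per-letter limit of $\cK$. In particular, the constant-gap guarantee for $X=f(Y)$ \cite{compton} does not extend to $\Ph$.

\begin{example}
Let $X$ be uniform on $r\ge4$ points, and let $Y$ be a uniformly chosen pair that contains $X$. Then $w=1/(r-1)$, and the exact covers are the perfect matchings. For odd $r$ there are none, so $P_{XY}\notin\Ph$. For even $r$, the pairs split into $r-1$ perfect matchings. Hence $P_{XY}\in\Ph$ and $\cK=H(Y|X)=\log(r-1)$. Here the G\'acs--K\"orner common information is zero, while $I(X;Y)=\log(r/2)$. Sending the matching in the clear and encrypting the position within it uses a key of size $r/2$.
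\end{example}

\subsection*{Case 2: Arbitrary $P_{XY}$}
Whether $g_0>0$ is decided by a rank computation \cite{calmon,borz}. In contrast, Theorem~\ref{thm:main} shows that it is NP-hard to tell a fraction of a bit from almost all of $Y$.

For the key, \cite[Theorem~2]{source} uses the one-time pad with $M=|\cY|$ when $|\cY|\le|\cX|$. Let $\epsilon\in(0,1/2)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time upper bound on $M^*$ is at most $|\cY|^{1-\epsilon}$ on all sources in $\Ph$ with $M^*\le|\cY|^\epsilon$, if it is valid for every source. By \eqref{trivial}, these exponents cannot be improved.

The exponent in Corollary~\ref{cor:sparse} is optimal as well, since any solution has at most $m$ nonzero entries. It should be compared with the factor $2^{\log^{1-\epsilon}m}$ of \cite{abss,amaldi}. Our proof uses nonnegativity and does not apply to solutions of arbitrary sign.

\section{Conclusion}
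The sources for which access to the private data is useless are those that are mixtures of exact covers. For an encoder without such access, the zero-leakage utility, the minimum key length and the least entropy of an optimizer are each NP-hard to approximate across essentially their whole range. Unless $\mathrm P=\mathrm{NP}$, an efficient design with a nontrivial guarantee must therefore restrict the source, read the private data, or tolerate some leakage. We have shown that the hardness of $\cK$ persists for blocks of i.i.d.\ letters. We have not shown this for $g_0$ or for the key size.

\end{document}
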